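# The Speed Required to Track the Time-Varying Extended Fermat–Torricelli Problem, and a Dynamical System that Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-varying extended Fermat–Torricelli problem asks for a point that minimizes the mean distance to finitely many moving convex sets. Its objective is neither differentiable nor strongly convex, and its optimizer can jump. This paper determines how fast a nearly optimal point has to move. Let the sets have diameter at most $D$ and move at unit speed. Allow a relative error $\varepsilon$ and an absolute error $\delta$, and put $\Delta=D/\delta$. In every dimension $n\ge2$, the necessary and sufficient speed is
$$\varepsilon^{-1/2}+\min\{\Delta^2,\ \Delta+\varepsilon^{-1}\}$$
up to universal constants. First, we construct a dynamical system that uses only projections onto the current sets and attains this speed after a prescribed time. Next, we prove a matching lower bound, valid even when the future motion is known. When $\varepsilon\to0$ and $\Delta=o(\varepsilon^{-1/4})$, we find the exact leading constant, $\frac12\sqrt{5\sqrt5-11}$. Finally, we show that for $\Delta\ge1/\varepsilon$ the best batch rule needs a speed larger by a factor of order $\sqrt n$.

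## I. Introduction

A relay, a sensor or a service vehicle often has to remain well placed with respect to several moving regions. Its ideal position solves a time-varying (TV) optimization problem. Since its speed is limited, one needs to know which accuracy can be maintained at which speed.

Batch algorithms solve each sampled problem separately, while prediction-correction algorithms follow the optimizer trajectory [2], [3]. Their analysis usually rests on strong convexity and on a bound for the speed of the optimizer. Such bounds are derived in [4] under strong convexity and linear independence of the active constraints. Without strong convexity, the objective error of iterative methods has been estimated [5]. There the limited resource is computation rather than motion.

The extended Fermat–Torricelli problem (eFTP) minimizes the sum of the distances to convex sets [6]. Raveendran, Mahindrakar and Vaidya [1] formulated its TV version. To apply their primal-dual dynamics, they replaced the distances by squared distances. This changes the problem: even for $m$ points, the resulting cost can be $2-2/m$ times the optimum. For point beacons with a common constant velocity, the unsquared problem is tracked in [7].

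For arbitrarily moving points, the trade-off between speed and accuracy is the subject of mobile facility location [8], [10]. For the problem of minimizing the *largest* distance, the required speed has order $\varepsilon^{-1/2}$ [9]. For the sum of distances, the exact solution is discontinuous, and the planar projection median has speed $4/\pi$ and approximation factor at most $4/\pi$ [11]. We know of no corresponding trade-off for moving sets.

This paper treats the TV eFTP with its original objective. The main result (Theorems 1 and 2) gives the order of the required speed for all parameter values. There are four regimes.

| Size of the sets, $\Delta=D/\delta$ | Order of the required speed |
|---|---|
| $\Delta\le\varepsilon^{-1/4}$ | $\varepsilon^{-1/2}$ |
| $\varepsilon^{-1/4}\le\Delta\le\varepsilon^{-1/2}$ | $\Delta^2$ |
| $\varepsilon^{-1/2}\le\Delta\le\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
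| $\varepsilon^{-1}\le\Delta$ | $\Delta$ |

The upper bound is attained by an explicit differential equation. It does not depend on the dimension, the number of sets or their weights. The sets may rotate, deform and intersect. Theorem 3 gives the exact leading constant when $\Delta=o(\varepsilon^{-1/4})$, which includes the case of points. Theorem 4 shows that the memory of a dynamical system is essential, since no batch rule has a speed independent of the dimension. The upper bounds rest on a four-point inequality for the Euclidean norm (Lemma 3).

## II. Notations and Math Preliminaries

### A. Notations

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\mathbb B(x,r)$ is a closed ball. The projection onto a closed convex set $C$ is $\operatorname{proj}_C$, and $d_H$ is the Hausdorff distance. We write $f\lesssim g$ if $f\le Cg$ for a universal constant $C$, and $f\asymp g$ if also $g\lesssim f$.

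Fix weights $w_1,\dots,w_m>0$ with sum one. A *configuration* is a tuple $\Omega=(\Omega_1,\dots,\Omega_m)$ of nonempty compact convex subsets of $\mathbb R^n$. Define
$$F_\Omega(x)=\sum_i w_i\operatorname{dist}(x,\Omega_i),\qquad F^\star_\Omega=\min_xF_\Omega(x),\qquad d(\Omega,\Omega')=\max_i d_H(\Omega_i,\Omega_i').$$
Both $F_\Omega(x)$ and $F_\Omega^\star$ are $1$-Lipschitz in $\Omega$. Configurations of points are denoted by $P=(p_i)$ and $Q=(q_i)$. For these,
$$\|x-y\|\le F_P(x)+F_P(y).\tag{1}$$

### B. Lipschitz selections and comparison

**Lemma 1** (Moreau [14]). *Let $C(t)$, $t\ge0$, be nonempty closed convex sets with $d_H(C(t),C(s))\le v|t-s|$. For each $x(0)\in C(0)$, the sweeping process $-\dot x\in N_{C(t)}(x)$, where $N$ is the normal cone, has a unique absolutely continuous solution. This solution is $v$-Lipschitz and satisfies $x(t)\in C(t)$.*

**Lemma 2** (Steiner point [13], [15]). *There is a map assigning to each nonempty compact convex $C\subset\mathbb R^n$ a point $\operatorname{st}(C)\in C$, with $\|\operatorname{st}(C)-\operatorname{st}(C')\|\le\sqrt n\,d_H(C,C')$.*

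We also use two elementary facts. If $\psi$ is convex, $\psi(y)\le-r<0$ and $\psi(x)\le\tau$ with $\tau\ge0$, then moving from $x$ towards $y$, as in [16], gives
$$\operatorname{dist}(x,\{\psi\le0\})\le\frac{\tau}{\tau+r}\|x-y\|.\tag{2}$$
If $W$ is locally Lipschitz and $\dot W\le-r(t)\le0$ almost everywhere on $\{W>0\}$, then for $t\ge t_0$,
$$W(t)\le\max\Big\{0,\ W(t_0)-\int_{t_0}^tr\Big\}.\tag{3}$$

## III. Problem Statement

Consider the TV eFTP
$$\min_{x\in\mathbb R^n}F(x,t),\qquad F(x,t)=F_{\Omega(t)}(x),$$
with optimal value $F^\star(t)$. A motion $\Omega(t)$ is *admissible* if it satisfies the following assumptions.

**Assumption 1.** Every $\Omega_i(t)$ has diameter at most $D$, where $D\ge0$.

**Assumption 2.** $d(\Omega(t),\Omega(s))\le|t-s|$ for all $s,t\ge0$.

Fix $\varepsilon\in(0,1]$ and $\delta>0$. A point $x$ is *accurate* for $\Omega$ if
$$F_\Omega(x)\le(1+\varepsilon)F_\Omega^\star+\delta.\tag{4}$$

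**Definition 1.** The *tracking speed* $V$ is the infimum of the numbers $v$ with the following property. For every $m$, all weights and every admissible motion in $\mathbb R^n$, there is a path $x(t)$ which, from some time on, is $v$-Lipschitz and accurate for $\Omega(t)$.

The path in this definition may depend on the whole future. By scaling, $V$ depends only on $n$, $\varepsilon$ and $\Delta=D/\delta$. Our goal is to prove $V\asymp\nu$, where
$$\nu=\varepsilon^{-1/2}+\min\{\Delta^2,\ \Delta+\varepsilon^{-1}\}.$$

The basic estimate is the following inequality, proved in Appendix A.

**Lemma 3.** *Let $a,b,p,q\in\mathbb R^n$ and $\lambda,\kappa\in(0,1)$. Put $x_s=b+s(a-b)$, $A=\|p-a\|$ and $B=\|q-b\|$. If $A+B>0$, then*
$$\frac{\|p-x_\lambda\|-A}{1-\lambda}+\frac{\|q-x_\kappa\|-B}{\kappa}\le\frac{\|p-q\|^2}{2(\lambda A+(1-\kappa)B)}.\tag{5}$$

Replacing each set by one of its points can change the cost by $D$, which may be far larger than the tolerance. The next lemma shows that a local correction reduces this error to second order. Its proof is in Appendix B.

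**Lemma 4.** *Suppose $\Omega_i\subset\mathbb B(q_i,E)$ for all $i$. For every $z\in\mathbb R^n$ and every positive $\omega\ge E$, there is $y\in\mathbb B(z,\omega)$ with*
$$F_\Omega(y)-F_\Omega^\star\le F_Q(z)-F_Q^\star+\frac{E^2}{2\omega}.$$

## IV. Prescribed-Time Tracking of the TV eFTP

The proposed dynamical system has three layers:

- A point $q_i$ follows each set $\Omega_i(t)$.
- A state $z$ tracks the Fermat–Torricelli problem of the points $q_i$.
- The output $x$ corrects $z$ locally for the shapes of the sets.

Define
$$\sigma=\frac{\delta}{16},\quad \varepsilon_0=\frac\varepsilon6,\quad \Gamma=1+\frac D\sigma,\quad \frac1\beta=\min\Big\{\Gamma^2,\Gamma+\frac1{\varepsilon_0}\Big\},\quad \gamma=\frac{\min\{\varepsilon_0,\beta\}}3.$$
Note that $\beta\le1$. Put $\langle y\rangle=\sqrt{\|y\|^2+\sigma^2}$ and $\operatorname{sat}(g)=g/\max\{\|g\|,\gamma\}$, and let
$$H=\sum_iw_i\langle z-q_i\rangle,\qquad G=\sum_iw_i\langle x-\operatorname{proj}_{\Omega_i(t)}(x)\rangle+\beta\langle x-z\rangle .$$
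With $u(y)=y/\langle y\rangle$, the gradients are
$$\nabla_zH=\sum_iw_iu(z-q_i),\qquad\nabla_xG=\sum_iw_iu\big(x-\operatorname{proj}_{\Omega_i(t)}(x)\big)+\beta u(x-z).$$

Choose a time $T>0$ and any $x_0\in\mathbb R^n$, and put $F_0=F(x_0,0)$. Let $k_0=9/\sqrt\varepsilon$. Let $k_1(t)=4F_0/(\gamma T)$ for $t<T$, and $k_1(t)=0$ for $t\ge T$. The system is
$$\begin{aligned}
\dot q_i&=\sigma^{-1}\big(\operatorname{proj}_{\Omega_i(t)}(q_i)-q_i\big),& q_i(0)&=\operatorname{proj}_{\Omega_i(0)}(x_0),\\
\dot z&=-(k_0+k_1)\operatorname{sat}(\nabla_zH),& z(0)&=x_0,\\
\dot x&=-(3k_0+9/\beta+4k_1)\operatorname{sat}(\nabla_xG),& x(0)&=x_0.
\end{aligned}\tag{6}$$
It uses neither the velocities of the sets nor the optimal value. Its right-hand side is globally Lipschitz in the state, and continuous in time except at $T$. Hence (6) has a unique solution on $[0,\infty)$.

The following lemma, proved in Appendix C, limits how fast the motion can increase the optimality gap of $z$.

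**Lemma 5.** *Let $z^\star$ minimize $H$, and put $u_i=u(z-q_i)$, $u_i^\star=u(z^\star-q_i)$. Then*
$$\sum_iw_i\|u_i-u_i^\star\|\le\sqrt{2\|\nabla_zH\|}.$$

### A. Stability Analysis

**Theorem 1.** *Under Assumptions 1 and 2, for every $x_0$, the solution of (6) satisfies*
$$F(x(t),t)\le(1+\varepsilon)F^\star(t)+\delta\qquad\text{for all }t\ge T.$$
*On $[T,\infty)$ its speed is at most $\bar v=27/\sqrt\varepsilon+9/\beta$, and $\bar v\lesssim\nu$.*

*Proof.* The speed bound is immediate from (6). Since $\Gamma=1+16\Delta$, we have $1/\beta\le2+512\min\{\Delta^2,\Delta+1/\varepsilon\}$, so $\bar v\lesssim\nu$. It remains to prove accuracy. All differential inequalities below hold almost everywhere.

*Step 1: the points $q_i$.* The distance $e_i=\operatorname{dist}(q_i,\Omega_i(t))$ starts at zero and satisfies $\dot e_i\le1-e_i/\sigma$ where it is positive. Thus $e_i\le\sigma$ and $\|\dot q_i\|\le1$. With $E=D+\sigma=\sigma\Gamma$, we obtain
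$$\Omega_i(t)\subset\mathbb B(q_i,E),\qquad F_Q\le F(\cdot,t)+E.\tag{7}$$

*Step 2: the state $z$.* Let $H^\star=\min_zH$, and consider the Lyapunov function $W_1=H-(1+\varepsilon_0)H^\star$. The $q_i$ are $C^1$ and $\nabla_{zz}H\succ0$. Therefore $z^\star$ is $C^1$ and $\dot H^\star=-\sum_iw_iu_i^\star\cdot\dot q_i$.

Put $g=\|\nabla_zH\|$. Where $W_1>0$, convexity and (1) give
$$g\ge\frac{H-H^\star}{H+H^\star}\ge\frac{\varepsilon_0}3\ge\gamma .$$
There $\sqrt{2g}\le6g/\sqrt\varepsilon$ and $\varepsilon_0\le3g$, so Lemma 5 yields
$$\dot W_1\le-(k_0+k_1)g+\sqrt{2g}+\varepsilon_0\le-\gamma k_1 .$$
Initially $H\le F_0+\sigma$ and $H^\star\ge\sigma$, so $W_1(0)\le F_0$. By (3), $W_1\le F_0$ at all times, and $W_1\le0$ for $t\ge T/2$.

*Step 3: a point where $G$ is small.* Suppose $W_1\le a$ at time $t$, where $a\ge0$. Then
$$F_Q(z)\le(1+\varepsilon_0)(F_Q^\star+\sigma)+a.\tag{8}$$
Put $\theta=3\varepsilon_0F^\star+8\sigma$. We claim that some $y$ satisfies
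$$G(y)\le F^\star+\theta+a.\tag{9}$$
Note that $G(y)\le F(y,t)+\beta\|y-z\|+2\sigma$. There are two cases.

(i) $1/\beta=\Gamma^2$. Then $\varepsilon_0\Gamma(\Gamma-1)\le1$, which implies $\varepsilon_0\Gamma\le2$, that is, $\varepsilon_0E\le2\sigma$. By (7) and (8),
$$F_Q(z)-F_Q^\star\le\varepsilon_0F^\star+4\sigma+a.$$
Apply Lemma 4 with $\omega=\sigma\Gamma^2$. Since $E^2/(2\omega)=\sigma/2$ and $\beta\omega=\sigma$, (9) follows.

(ii) $1/\beta=\Gamma+1/\varepsilon_0$. Let $y$ minimize $F(\cdot,t)$. By (1), (7) and (8),
$$\|y-z\|\le3F^\star+3E+2\sigma+a.$$
Since $\beta\le\varepsilon_0$ and $\beta E\le\sigma$, (9) follows again.

*Step 4: the output $x$.* Consider
$$W_2=G(x)-F^\star-2\theta=G(x)-(1+\varepsilon)F^\star-\delta.$$
Suppose $W_1\le a$ and $W_2>2a$. With $y$ from (9), put $A=G(x)-F^\star$ and $A'=G(y)-F^\star$, so that $A'\le A/2$. The definition of $G$ gives $\beta\|x-z\|\le A$ and $\beta\|y-z\|\le A'$. By convexity,
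$$\|\nabla_xG\|\ge\frac{A-A'}{\|x-y\|}\ge\beta\frac{A-A'}{A+A'}\ge\frac\beta3\ge\gamma .$$
At fixed $x$, the function $G$ changes at rate at most $1+\beta\|\dot z\|$. Hence
$$\dot W_2\le-\frac\beta3\Big(3k_0+\frac9\beta+4k_1\Big)+1+\beta(k_0+k_1)+(1+\varepsilon)\le-\gamma k_1 .$$

We have $W_2(0)\le F_0$. Taking $a=F_0$ and applying (3) to $W_2-2F_0$ gives $W_2(T/2)\le2F_0$. On $[T/2,\infty)$ we may take $a=0$, and (3) then gives $W_2\le0$ for $t\ge T$. Since $F\le G$, the proof is complete. ∎

## V. Optimality of the Tracking Speed

Suppose two configurations satisfying Assumption 1 are at distance at most $\tau$, and their sets of accurate points are at least $\ell$ apart. Move back and forth along $(1-s)\Omega+s\Omega'$, $0\le s\le1$, taking time $\tau$ for each passage. This motion is admissible, so
$$V\ge\ell/\tau.\tag{10}$$
A single point moving along a line also shows that $V\ge1$. We apply (10) to three examples. Planar examples are placed in the first two coordinates of $\mathbb R^n$.

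Define $c_\star>0$ by
$$c_\star^2=\max_{0\le h\le1}\frac{h^2(1-h)}{2(1+h)}=\frac{5\sqrt5-11}{4}.\tag{11}$$
The maximum is attained where $h^2+h=1$, and $c_\star\approx0.2123$.

**Example 1 (four points).** Let $h=(\sqrt5-1)/2$. Take the points $(-\rho,\pm\rho s)$ and two copies of $(\rho,0)$, with equal weights. Evaluation at $(\rho,0)$ gives $2F^\star\le\rho\sqrt{4+s^2}$. For every $x$,
$$2F(x)\ge\sqrt{(x_1+\rho)^2+\rho^2s^2}+\rho-x_1,$$
and the right side decreases in $x_1$. Fix $a>1$ and choose $s^2=8a\varepsilon(1+h)/(1-h)$. If $x_1\le h\rho$, then
$$\frac2\rho\big(F(x)-(1+\varepsilon)F^\star\big)\ge\sqrt{(1+h)^2+s^2}+1-h-(1+\varepsilon)\sqrt{4+s^2}=2(a-1)\varepsilon+O(\varepsilon^2).$$
For small $\varepsilon$ and sufficiently large $\rho$, all accurate points therefore have $x_1>h\rho$. The mirror image of the configuration, suitably labelled, is at distance $\rho s$. By (10), $V\ge2h/s=c_\star/\sqrt{a\varepsilon}$. Thus, uniformly in $\Delta$ and $n$,
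$$V\ge(c_\star-o(1))\,\varepsilon^{-1/2}\qquad(\varepsilon\to0).\tag{12}$$

**Example 2 (two touching sets).** Let $\Delta\ge120$, $\rho=D/4$ and $\tau=40/\Delta$. For a continuous convex function $\varphi$ on $\{y\in\mathbb R^{n-1}:\|y\|\le\rho\}$ with $0\le\varphi\le3\rho$, take equal weights and
$$\Omega_1=\{(y,0):\|y\|\le\rho\},\qquad\Omega_2=\{(y,\xi):\|y\|\le\rho,\ \tau\varphi(y)\le\xi\le\rho\}.$$
Both diameters are at most $D$. Replacing $\varphi$ by $\varphi'$ moves the configuration by at most $\tau\|\varphi-\varphi'\|_\infty$.

Suppose $\varphi(c)=0$ and $\varphi(y)\ge\|y-c\|/2$ for all $y$. Then $F^\star=0$, so the distances from an accurate point $x$ to the two sets sum to at most $2\delta$. The point $(y,\xi)=\operatorname{proj}_{\Omega_2}(x)$ thus has $\xi\le2\delta$ and $\|y-c\|\le4\delta/\tau$. The vector $\bar x$ of the first $n-1$ coordinates of $x$ satisfies
$$\|\bar x-c\|\le4\delta/\tau+2\delta\le\rho/2.\tag{13}$$
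Use $\varphi(y)=\|y-c\|$ for two antipodal points $c$ of norm $\rho$. Then (10) gives $V\ge\rho/(2\rho\tau)=\Delta/80$.

**Example 3 (four distant segments).** Suppose $\alpha=\max\{\sqrt{32\varepsilon},128/\Delta\}\le1$, and put $\rho=D/(4\alpha)$. Take four segments of length $D$ with equal weights. Two are centred at $(-\rho,0)$ and have normals $(\cos\alpha,\pm\sin\alpha)$. The other two are vertical and centred at $(\rho,0)$.

Since $2\rho\sin\alpha\le D/2$, the perpendiculars from $(\rho,0)$ meet the tilted segments. Hence $F^\star\le\rho\cos\alpha$. Bounding each distance below by its component along the normal gives
$$F(x)\ge\frac{(x_1+\rho)\cos\alpha+\rho-x_1}{2}=\rho\cos\alpha+\frac{(1-\cos\alpha)(\rho-x_1)}2 .$$
For $x_1\le\rho/2$, the last term exceeds $\alpha^2\rho/16\ge\varepsilon\rho+\delta$. All accurate points thus have $x_1>\rho/2$. Rotating each segment by $\pm\alpha$ about its centre produces the mirror configuration, at distance at most $\alpha D/2$. By (10),
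$$V\ge\frac1{2\alpha^2}=\min\Big\{\frac1{64\varepsilon},\frac{\Delta^2}{2^{15}}\Big\}.$$

**Theorem 2.** *For all $n\ge2$, $\varepsilon\in(0,1]$ and $\Delta\ge0$,*
$$V\asymp\varepsilon^{-1/2}+\min\{\Delta^2,\ \Delta+\varepsilon^{-1}\}.$$
*The upper bound is attained by (6). The lower bound needs at most four sets.*

*Proof.* Theorem 1 gives $V\lesssim\nu$. The examples show that each of $\varepsilon^{-1/2}$, $\Delta$ and $\min\{\Delta^2,\varepsilon^{-1}\}$ is $\lesssim V$. Where an example does not apply, the corresponding quantity is bounded by a universal constant, and $V\ge1$ suffices. Finally, $\nu$ is at most the sum of these three quantities. ∎

**Remark 1.** Both tolerances in (4) are needed. No finite speed suffices if $\varepsilon=0$, or if $\delta=0$ and $D>0$.

## VI. The Exact Constant for Small Sets

For a point configuration, write $K_\varepsilon(P)=\{x:F_P(x)\le(1+\varepsilon)F_P^\star\}$. The first lemma below shows that Example 1 is asymptotically the worst pair of point configurations. The second turns this statement about pairs into a single Lipschitz map. They are proved in Appendices D and E.

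**Lemma 6.** *For all $P,Q$ there are $x\in K_\varepsilon(P)$ and $y\in K_\varepsilon(Q)$ with*
$$\|x-y\|\le(2+c_\star/\sqrt\varepsilon)\,d(P,Q).$$

**Lemma 7.** *For every $c>c_\star$ there is $\varepsilon_c>0$ with the following property. For all $\varepsilon<\varepsilon_c$, all $n,m$ and all weights, there is a $(c/\sqrt\varepsilon)$-Lipschitz map $S$ on point configurations with $S(P)\in K_\varepsilon(P)$.*

**Theorem 3.** *If $\varepsilon\to0$ and $\Delta=o(\varepsilon^{-1/4})$, then, uniformly in $n\ge2$,*
$$V=\Big(\tfrac12\sqrt{5\sqrt5-11}+o(1)\Big)\varepsilon^{-1/2}.$$
*This speed is attained without knowledge of the future motion.*

*Proof.* The lower bound is (12). For the upper bound, fix $c>c_\star$ and put $v_0=c/\sqrt\varepsilon$. By Lemma 1, choose $1$-Lipschitz paths $q_i(t)\in\Omega_i(t)$. By Lemma 7, the path $z(t)=S(Q(t))$ is $v_0$-Lipschitz. For small $\varepsilon$ we have $\varepsilon\Delta\le1/4$, and so
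$$F_Q(z)-F_Q^\star\le\varepsilon(F^\star+D)\le\varepsilon F^\star+\delta/4.$$
Apply Lemma 4 with $E=D$ and $\omega=2\delta(1+\Delta)^2$. At each time it gives $y\in\mathbb B(z,\omega)$ with $F(y,t)\le(1+\varepsilon)F^\star+\delta/2$. Define
$$\psi(x,t)=\max\Big\{\frac{F(x,t)-(1+\varepsilon)F^\star(t)-\delta}{3},\ \frac{\|x-z(t)\|-\omega}{v_0}-\frac\delta6\Big\}.$$
This function is convex in $x$ and $1$-Lipschitz in $t$, and $\psi(y,t)\le-\delta/6$. Every point of $C(t)=\{x:\psi(x,t)\le0\}$ is accurate.

Let $x\in C(s)$ and $\tau=|t-s|$. Then $\psi(x,t)\le\tau$, so $\|x-y\|\le2\omega+v_0(\tau+\delta/6)$. By (2),
$$\operatorname{dist}(x,C(t))\le\tau(v_0+12\omega/\delta).$$
Lemma 1 now gives an accurate path with speed at most
$$v_0+24(1+\Delta)^2=(c+o(1))\varepsilon^{-1/2}.$$
Each step uses only the past of the motion. Letting $c\downarrow c_\star$ completes the proof. ∎

By Example 3, the exponent $1/4$ in Theorem 3 cannot be increased.

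## VII. Comparison with the Batch Approach

A *batch rule* assigns an accurate point to every configuration satisfying Assumption 1. It may use unlimited computation, but its output depends only on the current configuration. Warm-started solvers have memory and are not batch rules in this sense. Let $V_b$ be the infimum of the numbers $L$ such that an $L$-Lipschitz batch rule exists for every $m$ and all weights.

For points, Lemma 7 shows that batch rules are asymptotically optimal. This fails as soon as $D>0$. It is classical that exact Lipschitz selections of convex sets have constants of order at least $\sqrt n$ [13], by a linearization argument going back to Lindenstrauss [18]. We need the following approximate version, proved in Appendix F.

**Lemma 8.** *Let $a_1,\dots,a_N\in\mathbb R^k$ be unit vectors, and put $Uc=(a_j\cdot c)_{j\le N}$. Let $f$ map a neighbourhood of $U\mathbb B(0,\rho)$ into $\mathbb R^k$, with $\|f(h)-f(h')\|\le L\|h-h'\|_\infty$. If $\|f(Uc)-c\|\le\rho/2$ whenever $\|c\|=\rho$, then $L\ge\sqrt{k/(2\pi)}$.*

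**Theorem 4.** *If $D>0$, then*
$$\nu+\sqrt n\,(1+\Delta)\lesssim V_b\lesssim\sqrt n\,\nu .$$
*In particular, $V_b\asymp\sqrt n\,V$ whenever $\Delta\ge1/\varepsilon$.*

*Proof. Upper bound.* Run (6) with $x_0=0$ and $T=1$. Let $C(\Omega)$ be the closed convex hull of all outputs $x(t)$, $t\ge1$, over all admissible motions with $\Omega(t)=\Omega$. By Theorem 1, this is a nonempty compact set of accurate points.

Any such motion can be continued from $\Omega$ to $\Omega'$ in time $d(\Omega,\Omega')$, without changing the earlier output. Hence $d_H(C(\Omega),C(\Omega'))\le\bar v\,d(\Omega,\Omega')$. By Lemma 2, $\operatorname{st}(C(\Omega))$ is a batch rule with constant $\sqrt n\,\bar v$.

*Lower bound.* Clearly $V_b\ge V\gtrsim\nu$. Let $L>V_b$. In each construction below, choose unit vectors $a_j\in\mathbb R^k$ with $\max_ja_j\cdot y\ge\|y\|/2$ for all $y$.

First take $k=n$, $m=1$ and $r=D/6$. For $h$ with $\|h-Uc\|_\infty\le r/2$ for some $c$, let
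$$\Omega(h)=\{x:a_j\cdot x\le h_j+r\text{ for all }j\}\subset\mathbb B(c,3r).$$
The point $c$ satisfies every inequality with slack at least $r/2$. If $x\in\Omega(h')$ and $\tau=\|h-h'\|_\infty$, then $\|x-c\|\le3r+2\tau$. By (2), $\operatorname{dist}(x,\Omega(h))\le6\tau$. The output $f(h)$ of the batch rule is therefore $6L$-Lipschitz, and $\|f(Uc)-c\|\le3r+\delta$. Lemma 8, with large $\rho$, gives $6L\ge\sqrt{n/(2\pi)}$.

Next suppose $\Delta\ge120$ and take $k=n-1$. Use Example 2 with
$$\varphi_h(y)=\max\{0,\ \max_j(a_j\cdot y-h_j)\},\qquad\|h\|_\infty\le2\rho .$$
Let $f(h)$ consist of the first $n-1$ coordinates of the output. This map is $(40L/\Delta)$-Lipschitz, and (13) gives $\|f(Uc)-c\|\le\rho/2$ for $\|c\|\le\rho$. By Lemma 8, $40L/\Delta\ge\sqrt{(n-1)/(2\pi)}$.

Together these bounds give $L\gtrsim\sqrt n(1+\Delta)$. The last assertion follows because $\nu\asymp\Delta$ when $\Delta\ge1/\varepsilon$. ∎

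## VIII. Discussions and Future Work

We determined, up to universal constants, the speed required to track the TV eFTP with its original nonsmooth objective. The system (6) attains this speed after a prescribed time, using only projections. Knowledge of the future saves at most a constant factor, whereas having no memory can cost a factor of order $\sqrt n$.

The constants in Theorem 2 were not optimized, and the exact leading constants outside the range of Theorem 3 remain open. The bounds of Theorem 4 need not match when $\Delta$ is much smaller than $1/\varepsilon$. A distributed version of (6) would also be of interest.

## Appendix A. Proof of Lemma 3

Symbols introduced in an appendix are local to it.

Write $a-p=Au$ and $q-b=Bv$ with unit vectors $u,v$. Put $W=p-q$, $s=\lambda/(1-\lambda)$, $t=(1-\kappa)/\kappa$, and
$$X=sAu-Bv,\quad Y=Au-tBv,\quad M=sA+B,\quad N=A+tB .$$
The left side of (5) equals $\Lambda=\|X-W\|+\|Y+W\|-M-N$. With $e=u+v$, expansion gives
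$$\|X\|^2=M^2-sAB\|e\|^2,\quad\|Y\|^2=N^2-tAB\|e\|^2,\quad MY-NX=(1-st)AB\,e.$$
Apply $r-M\le(r^2-M^2)/(2M)$ with $r=\|X-W\|$, and the same inequality for $N$ and $\|Y+W\|$. Maximizing over $e$, we get
$$\begin{aligned}2MN\Lambda&\le-AB(sN+tM)\|e\|^2+2(1-st)AB\,W\cdot e+(M+N)\|W\|^2\\&\le\Big(\frac{AB(1-st)^2}{sN+tM}+M+N\Big)\|W\|^2 .\end{aligned}$$
Since $AB(1-st)^2=(M-sN)(N-tM)$, the last bracket equals
$$\frac{(1+s)(1+t)MN}{sN+tM}=\frac{MN}{\lambda A+(1-\kappa)B}.$$
This proves (5). ∎

## Appendix B. Proof of Lemma 4

Let $a$ minimize $F_\Omega$, and put $L=\|a-z\|$. If $L\le\omega$, take $y=a$.

Otherwise, let $p_i=\operatorname{proj}_{\Omega_i}(a)$. Apply Lemma 3 to $p_i,q_i$ with $b=z$, $\lambda=\omega/L$ and $\kappa=1-\lambda$. Here $\|p_i-q_i\|\le E$ and $A+B\ge L-E>0$. With $y=x_\lambda$, multiplication of (5) by $1-\lambda$ gives
$$\|p_i-y\|-\|p_i-a\|+\|q_i-x_\kappa\|-\|q_i-z\|\le\frac{(L-\omega)E^2}{2\omega(L-E)}\le\frac{E^2}{2\omega}.$$
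Average with the weights $w_i$. The claim follows from $F_\Omega(y)\le\sum_iw_i\|p_i-y\|$, $F_\Omega^\star=\sum_iw_i\|p_i-a\|$ and $F_Q(x_\kappa)\ge F_Q^\star$. ∎

## Appendix C. Proof of Lemma 5

Assume $z\ne z^\star$. In $\mathbb R^{n+1}$, write $(z-q_i,\sigma)=r_ie_i$ and $(z^\star-q_i,\sigma)=r_i^\star e_i^\star$ with unit vectors $e_i,e_i^\star$. Then
$$(u_i-u_i^\star)\cdot(z-z^\star)=\tfrac12(r_i+r_i^\star)\|e_i-e_i^\star\|^2\ge\tfrac12\|z-z^\star\|\,\|u_i-u_i^\star\|^2 .$$
Average and use $\sum_iw_iu_i^\star=0$. This gives $\|\nabla_zH\|\ge\frac12\sum_iw_i\|u_i-u_i^\star\|^2$. The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix D. Proof of Lemma 6

Let $a$ and $b$ minimize $F_P$ and $F_Q$. Put $d=d(P,Q)$ and $L=\|a-b\|$. We may assume that $L>2d$ and that $K_\varepsilon(P)\cap K_\varepsilon(Q)=\emptyset$.

We have $F_P^\star+F_Q^\star\ge L-d$ and $|F_P^\star-F_Q^\star|\le d$. Both optimal values are therefore positive, and the ratio of the larger to the smaller is at most $L/(L-2d)$.

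On the segment $x_s=b+s(a-b)$, let $x_\kappa$ be the last point of $K_\varepsilon(Q)$ and $x_\lambda$ the first point of $K_\varepsilon(P)$. Then $0<\kappa<\lambda<1$, $F_P(x_\lambda)=(1+\varepsilon)F_P^\star$ and $F_Q(x_\kappa)=(1+\varepsilon)F_Q^\star$.

Apply (5) to each pair $p_i,q_i$. Since $A+B\ge L-d$, the Cauchy–Schwarz inequality gives
$$\frac1{\lambda A+(1-\kappa)B}\le\frac{A/\lambda+B/(1-\kappa)}{(L-d)^2}.$$
Averaging yields
$$\varepsilon\Big(\frac{F_P^\star}{1-\lambda}+\frac{F_Q^\star}\kappa\Big)\le\frac{d^2}{2(L-d)^2}\Big(\frac{F_P^\star}\lambda+\frac{F_Q^\star}{1-\kappa}\Big).$$
Put $h=\lambda-\kappa$ and $j=\kappa(1-\lambda)\le(1-h)^2/4$. Then
$$\frac{1/\lambda+1/(1-\kappa)}{1/(1-\lambda)+1/\kappa}=\frac{1+h}{1-h}\cdot\frac j{j+h}\le\frac{1-h}{1+h}.$$
Using the bound on the ratio of the optimal values and $(L-d)^2\ge L(L-2d)$, we obtain
$$\varepsilon(L-2d)^2\le\frac{d^2(1-h)}{2(1+h)}.$$
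By (11), $\|x_\lambda-x_\kappa\|=hL\le2d+c_\star d/\sqrt\varepsilon$. ∎

## Appendix E. Proof of Lemma 7

The proof uses the idea that the median objective has at most one nearly flat direction. This feature was exploited algorithmically in [12].

*Step 1: a regularized minimizer.* For $0<\mu\le1$ and $\gamma\ge0$, let $J_\mu(P,z,\gamma)$ be the unique minimizer of
$$\frac1{1+\mu}\sum_iw_i\|x-p_i\|^{1+\mu}+\frac\gamma2\|x-z\|^2 .$$
It has three properties.

(a) *It is $\mu^{-1/2}$-Lipschitz in $P$.* At $y\neq0$, the Hessian $A$ of $\|y\|^{1+\mu}/(1+\mu)$ has eigenvalues $\ell=\|y\|^{\mu-1}$ and $\mu\ell$. As in Kantorovich's inequality, every unit vector $e$ satisfies
$$2\ell\,e\cdot Ae\ge(1+\mu)\ell\,e\cdot Ae=\|Ae\|^2+\mu\ell^2\ge2\sqrt\mu\,\ell\|Ae\|.$$
Suppose the minimizers for $P'$ and $P$ satisfy $x'-x=te$ with $\sqrt\mu\,t>d(P,P')$. Then $e\cdot A(te-(p_i'-p_i))>0$ for every such Hessian $A$. Integrate along the segment from $x-p_i$ to $x'-p_i'$; the Hessian is integrable even if the segment meets the origin. The $e$-component of the gradient of each power term strictly increases, and that of the quadratic term does not decrease. This is impossible, since both total gradients vanish.

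(b) *For $\gamma>0$ it is $1$-Lipschitz in $z$. Changing $\gamma$ to $\gamma'>0$ moves the minimizer $x$ by at most $|1-\gamma/\gamma'|\,\|x-z\|$.* The first statement holds for every proximal map. The second follows from it, because $x=J_\mu(P,z',\gamma')$ for $z'=z+(1-\gamma/\gamma')(x-z)$.

(c) *For $\gamma=0$, the minimizer $x$ lies in $K_\mu(P)$.* Take $y\ne x$ and rescale so that $\|y-x\|=1$. For a given $i$, write $x-p_i=su$ with $s\ge0$ and $\|u\|=1$. Put $\xi=u\cdot(y-x)$ and $s'=\|y-p_i\|$, so that $s'\ge\max\{s+\xi,|s-1|\}$. Then
$$s+s^\mu\xi\le\begin{cases}s'+s^\mu-1\le s'+\mu(s-1),&s\ge1,\\ s^\mu s'+s-s^{1+\mu}\le s'+\mu(1-s),&s<1.\end{cases}$$
Thus $s+s^\mu\xi\le(1+\mu)s'$. On averaging, the terms $s^\mu\xi$ cancel by optimality of $x$. Hence $F_P(x)\le(1+\mu)F_P(y)$.

Now fix $M\ge1$ and $\eta\in(0,1)$. Put $N=\lfloor8/\eta\rfloor+2$. Choose $\sigma\in(0,\eta]$ so that $\zeta=\sqrt{48\sigma/\eta}$ satisfies $N\zeta\le\eta/8$. Let $\varepsilon\le\min\{\sigma,1/M\}$ and $v=3+c_\star/\sqrt\varepsilon$. Constants in $O(\cdot)$ depend only on $M$ and $\eta$.

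The *slope* of a map $f$ at $P$ is $\limsup_{Q\to P}\|f(Q)-f(P)\|/d(P,Q)$. Until the last step, assume $R=F_P^\star>0$. By (1), $K_\sigma(P)$ has diameter at most $4R$.

*Step 2: selecting distances.* Following McShane's formula [17], define
$$r_i(P)=\sup_Q\big[\operatorname{dist}(q_i,K_\varepsilon(Q))-v\,d(P,Q)\big].$$
Taking $Q=P$ shows that $r_i(P)$ is at least the minimum of $\|x-p_i\|$ over $K_\varepsilon(P)$. By Lemma 6, it is at most the maximum. Hence $r_i(P)=\|x_i-p_i\|$ for some $x_i\in K_\varepsilon(P)$. The function $r_i$ is $v$-Lipschitz.

*Step 3: combining the distances into a point.* Let $b=J_\sigma(P,0,0)\in K_\sigma(P)$, and set
$$\rho_i=\|b-p_i\|,\quad e_i=\frac{b-p_i}{\max\{\rho_i,\eta R\}},\quad\chi_i=\|e_i\|,\quad Z=\sum_iw_i\chi_i,$$
$$z=b+\frac{\sum_iw_i(r_i-\rho_i)e_i}{\max\{Z,1/4\}}.$$
The slopes of $b,\rho_i,R$ are $O(1)$, and those of $e_i,Z$ are $O(1/R)$. Also $|r_i-\rho_i|\le\|x_i-b\|\le4R$. Therefore $z$ has slope at most $v+O(1)$. We claim that
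$$\operatorname{dist}(z,K_\varepsilon(P))\le12\eta R.\tag{14}$$

Suppose first that $Z<1/4$. Then points of total weight more than $3/4$ lie within $\eta R$ of $b$. Every $x\in K_\sigma(P)$ thus satisfies
$$\sigma R\ge F_P(x)-F_P(b)\ge\tfrac12\|x-b\|-2\eta R.$$
So $K_\sigma(P)\subset\mathbb B(b,6\eta R)$. This also gives $\|z-b\|\le6\eta R$, and (14) follows.

Suppose now that $Z\ge1/4$. Consider the $2$-Lipschitz functions
$$E_i(x)=\big\|\chi_i(x-b)-(\|x-p_i\|-\rho_i)e_i\big\|.$$
They vanish when $\rho_i=0$. For $\rho_i>0$ and $x\in K_\sigma(P)$, write $b-p_i=\rho_iu$ and $x-p_i=ru'$ with unit vectors $u,u'$. Then $E_i(x)=\chi_ir\|u-u'\|$, and
$$g_i:=r+\rho_i-\|x+b-2p_i\|\ge\frac{r\rho_i\|u-u'\|^2}{2(r+\rho_i)}.$$
Since $r\le\rho_i+4R$, we have $\chi_i^2(r+\rho_i)/\rho_i\le6/\eta$. Hence $E_i(x)^2\le12\|x-p_i\|g_i/\eta$. Moreover,
$$\sum_iw_ig_i=F_P(x)+F_P(b)-2F_P\big(\tfrac{x+b}2\big)\le2\sigma R.$$
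Since $F_P(x)\le2R$, the Cauchy–Schwarz inequality gives
$$\sum_iw_iE_i(x)\le\zeta R\qquad(x\in K_\sigma(P)).\tag{15}$$

Assume that $K_\sigma(P)$ contains points $y_1,\dots,y_N$ at mutual distances at least $\eta R$. By (15) and $Z\ge1/4$, some $i$ with $\chi_i>0$ has $\sum_kE_i(y_k)\le\chi_i\eta R/2$. The $N$ numbers $\|y_k-p_i\|$ are then at least $\eta R/2$ apart. They lie in an interval of length $4R$, which contradicts the choice of $N$.

Thus $K_\sigma(P)$ has an $\eta R$-net of fewer than $N$ points. Applying (15) at each net point gives $\sum_iw_iE_i(x_i)\le N\zeta R+2\eta R\le3\eta R$. It follows that $z$ is within $12\eta R$ of $Z^{-1}\sum_iw_i\chi_ix_i\in K_\varepsilon(P)$. This proves (14).

*Step 4: restoring accuracy.* Put $\mu=M\varepsilon$ and
$$S(P)=J_\mu\big(P,\ z,\ \mu R^{\mu-1}/\eta\big).$$
To estimate its cost, rescale so that $R=1$. Choose $y\in K_\varepsilon(P)$ with $\|y-z\|\le12\eta$, and put $t=\|S-y\|$.

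The function $\phi(s)=s^{1+\mu}/(1+\mu)-s$ satisfies $-\mu/\sqrt s\le\phi'(s)\le\mu s$. Consequently $\phi(s)-\phi(s')\le\mu(st+2\sqrt t)$ whenever $s,s'\ge0$ and $|s-s'|\le t$. Use this with $s=\|y-p_i\|$ and $s'=\|S-p_i\|$, and compare the objective defining $S$ at $S$ and at $y$. Since $F_P(y)\le2$ and $\|S-z\|^2\ge t^2/2-\|y-z\|^2$, we get
$$-\varepsilon\le F_P(S)-F_P(y)\le\mu\Big[144\eta-\frac{t^2}{4\eta}+2t+2\sqrt t\Big].$$
The supremum $\omega(\eta)$ of the bracket over $t\ge0$ tends to zero as $\eta\to0$. The upper bound shows that $S(P)\in K_{\varepsilon'}(P)$, where $\varepsilon'=(1+M\omega(\eta))\varepsilon$. The lower bound forces the bracket to be at least $-1$, so $t=O(1)$.

Undoing the scaling gives $\|S-z\|=O(R)$. By (a), (b) and Step 3, the slope of $S$ is at most
$$(c_\star+M^{-1/2})\varepsilon^{-1/2}+O(1).\tag{16}$$

*Step 5: conclusion.* The configurations with $R=0$ form the subspace where all points coincide. There, let $S$ be the common point. This extension is continuous, because $\|S-\sum_iw_ip_i\|\le F_P(S)\le(1+\varepsilon')R$.

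A segment of configurations either lies in this subspace or meets it at most once. Hence (16) is a global Lipschitz bound. Choose $M$ and then $\eta$ so that
$$(c_\star+M^{-1/2})\sqrt{1+M\omega(\eta)}<c.$$
For all sufficiently small $\varepsilon'$, (16) is at most $c/\sqrt{\varepsilon'}$. ∎

## Appendix F. Proof of Lemma 8

Suppose first that $f$ is smooth, with partial derivatives $f_j\in\mathbb R^k$. The Lipschitz bound gives $\sum_j|g\cdot f_j|\le L\|g\|$ for every $g\in\mathbb R^k$. Averaging over a standard Gaussian $g$ yields $\sum_j\|f_j\|\le L\sqrt{\pi k/2}$. Hence
$$\operatorname{div}(f\circ U)=\sum_ja_j\cdot f_j\le L\sqrt{\pi k/2}.$$
On the sphere $\|c\|=\rho$, the outward component of $f(Uc)$ is at least $\rho/2$. By the divergence theorem, the mean of the divergence over $\mathbb B(0,\rho)$ is at least $k/2$. This gives $L\ge\sqrt{k/(2\pi)}$.

For general $f$, apply the same computation to its mollifications and pass to the limit. They have the same Lipschitz bound and converge uniformly near $U\mathbb B(0,\rho)$. ∎
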